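# Crystallization Times in a Dynamic Game Model of Collective Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collective choice game of Salhab, Malhamé and Le Ny, a large population must reach one of several destinations by a deadline $T$ while staying close to its mean. The game can have several equilibria, and the agents are assumed to agree on one before they move. We ask how late this agreement can come when agents with identical controllable dynamics may coordinate on an arbitrary public signal. For two destinations, we compute exactly the supremum of the times at which an equilibrium can be undecided, under a nondegeneracy condition on the initial distribution and a condition on the dynamics which holds, for example, for scalar agents. It is the first time at which an explicit coupling coefficient, multiplied by the peak density of swing agents, is at most one. The condition on the dynamics cannot be dropped. For any number of destinations and any initial distribution with finite variance, the indecision left at time $t$ is at most $\exp(-(\gamma/2-o(1))/(T-t)^2)$, with an explicit $\gamma>0$. A binary example attains $\exp(-(\gamma+o(1))/(T-t)^2)$, which is optimal for two destinations and a single public announcement. All these equilibria yield $\epsilon$-Nash equilibria of the finite game.

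## I. Introduction

A swarm may fly for some time between two nest sites before turning towards one of them, and an electorate may stay undecided until the last days of a campaign. In both cases an individual has a reason to wait, since it wants to move with the group. It also has a reason to commit, since a late change of course is expensive. The time at which a collective decision forms results from the balance between these two incentives.

Both incentives are present in the model of Salhab, Malhamé and Le Ny [1], a dynamic counterpart of the discrete choice model of Brock and Durlauf [2] built on Mean Field Games (MFG) [3], [4]. The model is offered in [1] as a description of opinion crystallization. Yet in all the equilibria constructed there, opinions are settled at time zero: the population agrees beforehand on a fixed point of a finite dimensional map, and each agent then knows its destination. Later work treats cooperative agents [5], agents whose choices are perturbed by private noise [6], and symmetry breaking in the noisy model [7]. There too the final split of the population is known from the start.

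We ask how long a rational population can remain undecided when the prior agreement is removed. To this end we let the agents observe a public signal which affects neither their dynamics nor their costs. This gives sunspot equilibria in the sense of Cass and Shell [8], which correspond to the weak equilibria of MFG theory. For general classes of games, Lacker [9], [10] showed that limits of approximate Nash equilibria are weak equilibria. He also showed, by an example with delayed randomization, that these need not be mixtures of deterministic equilibria. Nutz [11] gives sunspot equilibria in a stopping game. To our knowledge, how late such randomness can act in a collective choice game has not been determined.

A related topic in economics is the design of information that keeps an audience in suspense [12] or keeps a decision maker waiting [13]. There the uncertain quantity is exogenous. Here it is the population's own decision.

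## II. Problem Statement and Contributions

### A. Collective Choice with a Public Signal

The agents are indexed by a probability space $(I,\mathrm di)$. Their initial states $x_i^0\in\mathbb R^n$ have distribution $P_0$ and mean $\mu_0$, and each agent has the dynamics

$$\dot x=Ax+Bu. \tag{1}$$

The destinations $p_1,\dots,p_l\in\mathbb R^n$, $l\ge2$, are distinct. A *public signal* is any filtered probability space $(\Omega,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions. A strategy consists of a progressively measurable, square integrable control $u$ and a *choice* $Z$, which is an $\mathcal F_T$-measurable variable with values in $\{p_1,\dots,p_l\}$. Its cost is

$$J(u,Z;\bar x,x^0)=\mathbb E\Big[\int_0^T\Big\{\frac q2\|x-\bar x\|^2+\frac r2\|u\|^2\Big\}\mathrm dt+\frac M2\|x(T)-Z\|^2\Big], \tag{2}$$

where $q,r,M>0$. Minimizing over $Z$ gives the cost of [1]. The following assumption is in force throughout.

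**Assumption 1.** The pair $(A,B)$ is controllable, and $P_0$ has a finite second moment.

**Definition 1.** An *equilibrium* is a jointly measurable family of strategies $(u^i,Z^i)_{i\in I}$, square integrable in $(i,t,\omega)$, such that for almost every $i$ the pair $(u^i,Z^i)$ minimizes $J(\cdot,\cdot\,;\bar x,x_i^0)$, where $\bar x=\int x^i\,\mathrm di$.

The equilibria of [1] correspond to the trivial signal.

### B. Indecision and Crystallization

Let $\pi_j^i(t)=\mathbb P(Z^i=p_j\mid\mathcal F_t)$. The *indecision* of an equilibrium is

$$v(t)=\sum_{j<j'}\int\mathbb E\big[\pi^i_j(t)\pi^i_{j'}(t)\big]\mathrm di. \tag{3}$$

Thus $2v(t)$ is the probability that two independent continuations of the signal after $t$ send a random agent to different destinations. By Jensen's inequality, it bounds the mean square error of the best forecast at time $t$ of the final split. The function $v$ is nonincreasing, and $v(T)=0$.

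**Definition 2.** The *crystallization time* of an equilibrium is $\inf\{t:v(t)=0\}$. The *latest crystallization time* $t^*$ is its supremum over all signals and all equilibria with initial distribution $P_0$.

### C. Approach and Contributions

In Section III we eliminate the controls. What remains is a game in the choices alone, with an explicit cost of hesitating and an explicit gain from following the population.

Section IV treats two destinations. Under Assumptions 2 and 3 below, Theorem 3 gives $t^*$ exactly. For a Gaussian population, the spread condition for uniqueness in [1, Theorem 7] turns out to be the case $t=0$ of a condition for crystallization by time $t$. Theorem 4 shows that without Assumption 3 the outcome can be undecided even when the map of [1] is a contraction.

Section V treats any number of destinations. Theorem 6 bounds $v(t)$ uniformly over signals and initial distributions. Theorem 7 shows that the order $(T-t)^{-2}$ of the exponent is sharp. For two destinations, we determine its constant exactly for single announcements, but only within a factor of two for general signals. Section VI returns to finite populations, Section VII gives an example, and Section VIII concludes.

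The proofs borrow three classical tools: completion of squares [14], the lattice argument of Topkis [15], and the summation of incentive constraints between neighboring types, as in [16].

### D. Notation

We write $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for moments given $\mathcal F_t$. For a bounded variable $X$, we set $X_t=\mathbb E_tX$ and $\tilde X_t=X-X_t$, using right continuous, jointly measurable versions. We write $\|x\|_S^2=x^\top Sx$ and $\tau=T-t$. The letter $c$ denotes positive constants that may change from line to line.

## III. Tracking Problem and Cost of Indecision

### A. Coupling Coefficients

Let $\Gamma$, $C$ and $S$ be equal to $MI_n$ at time $T$ and solve

$$\dot\Gamma=\tfrac1r\Gamma BB^\top\Gamma-\Gamma A-A^\top\Gamma-qI_n,\qquad \dot C=\big(\tfrac1r\Gamma BB^\top-A^\top\big)C,\qquad \dot S=\tfrac1rC^\top BB^\top C. \tag{4}$$

Let $\Gamma^\circ,C^\circ,S^\circ$ be the solutions for $q=0$. The matrices $C$ and $C^\circ$ are invertible. Set $K=S-S^\circ$ and, for $d\ne0$,

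$$s_d(t)=d^\top S(t)d,\qquad k_d(t)=d^\top K(t)d.$$

By controllability, there is a least integer $\nu\ge0$ with $h:=B^\top(A^\top)^\nu d\neq0$, and $\nu<n$. Since $h$ is in the range of $B^\top$, we have $Bh\ne0$. Define

$$\gamma_d=\frac{r\,(\nu+2)(2\nu+3)\,\|h\|^2}{4q\,\|Bh\|^2}. \tag{5}$$

For example, $\gamma_d=3r/(2q)$ when $B=I_n$.

**Lemma 1.** We have $K\succeq0$. The functions $s_d$ and $k_d$ are analytic, $s_d$ is strictly increasing, and $k_d>0$ on $[0,T)$. As $\tau\to0$,

$$\dot s_d(t)=\frac{M^2\|h\|^2}{r\,(\nu!)^2}\,\tau^{2\nu}(1+O(\tau)),\qquad \frac{\dot s_d(t)}{k_d(t)}=\frac{2\gamma_d}{\tau^3}(1+O(\tau)). \tag{6}$$

In particular, $\dot k_d<0$ for small $\tau>0$. If $A$ is symmetric and commutes with $BB^\top$, then $\dot k_d\le0$ on $[0,T]$.

*Proof:* See Appendix A.

### B. Reduction to a Game of Choices

Given a measurable family of choices $(Z^i)$, let $\bar Z=\int Z^i\mathrm di$ and $b(x)=C(0)^\top(x-\mu_0)+C^\circ(0)^\top\mu_0$. Define

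$$w^i(t)=b(x_i^0)+\int_0^t(\dot SZ^i_\eta-\dot K\bar Z_\eta)\,\mathrm d\eta,\qquad g(t)=-\int_t^T\dot K\bar Z_\eta\,\mathrm d\eta,$$

and, for any choice $Z$,

$$\mathcal J_t^i(Z)=\mathbb E_t\Big[\frac12\|Z\|^2_{S(t)}-Z^\top\big(w^i(t)+g(t)\big)+\frac12\int_t^T\|\tilde Z_\eta\|_{\dot S}^2\,\mathrm d\eta\Big]. \tag{7}$$

**Lemma 2.** The following statements hold.

(i) The family $(Z^i)$ is the family of choices of an equilibrium if and only if $Z^i$ minimizes $\mathbb E\mathcal J_0^i$ for almost every $i$.

(ii) If $Z^i$ minimizes $\mathbb E\mathcal J^i_0$, then for every $t$ and every choice $Z$ we have $\mathcal J_t^i(Z^i)\le\mathcal J_t^i(Z)$ almost surely, and

$$\mathbb E\big[\mathcal J^i_t(Z)-\mathcal J^i_t(Z^i)\big]\ge\frac12\int_0^t\mathbb E\|Z_\eta-Z^i_\eta\|^2_{\dot S}\,\mathrm d\eta. \tag{8}$$

*Proof:* See Appendix A.

The last term of (7) is the cost of indecision. It accrues for as long as the agent does not know where it is going.

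## IV. Crystallization - Binary Choice Case

Let $l=2$ and $d=p_1-p_2$, and drop the subscript $d$. Write $Z=p_2+\chi d$ with $\chi\in\{0,1\}$, and let $\lambda=\int\chi^i\mathrm di$ be the random share of $p_1$. Define the *threshold* of an initial state $x$ by

$$y(x)=\tfrac12\|p_1\|^2_{S(0)}-\tfrac12\|p_2\|^2_{S(0)}-d^\top\big(b(x)+K(0)p_2\big).$$

After subtracting $\mathcal J^i_t(p_2)$, the cost (7) becomes

$$\mathbb E_t\Big[\chi\Big(y^i(t)+\int_t^T\dot k\lambda_\eta\,\mathrm d\eta\Big)+\frac12\int_t^T\dot s\,\mathrm{Var}_\eta\chi\,\mathrm d\eta\Big]=\mathbb E_t\big[\chi\,(y^i(t)-k(t)\lambda)\big]+R_t(\chi), \tag{9}$$

where

$$y^i(t)=y(x_i^0)+\int_0^t\big\{\dot s\,(\tfrac12-\chi^i_\eta)+\dot k\lambda_\eta\big\}\mathrm d\eta,\qquad R_t(\chi)=\int_t^T\mathbb E_t\big[\tfrac12\dot s\,\mathrm{Var}_\eta\chi-\dot k\,\mathrm{Cov}_\eta(\chi,\lambda)\big]\mathrm d\eta.$$

Let $H$ be the distribution function of the thresholds under $P_0$, and let

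$$F(a)=H(k(0)a),\qquad a\in[0,1].$$

With a trivial signal, $F(a)$ is the share that picks $p_1$ when the share $a$ is anticipated. This is the fixed point map of [1], where $k(0)$ is denoted by $\xi_{12}(p_1-p_2)$.

**Assumption 2.** Hyperplanes are $P_0$-null, and the set of fixed points of $F$ contains no interval.

### A. The Latest Crystallization Time

Under Assumption 2, $H$ is continuous. Set

$$\lambda_-=\inf\{a:F(a)<a\},\qquad\lambda_+=\sup\{a:F(a)>a\},$$

with $\inf\emptyset=1$ and $\sup\emptyset=0$. These are fixed points of $F$, and $\lambda_-\le\lambda_+$. The agents with thresholds in $[k(0)\lambda_-,k(0)\lambda_+]$ are the *swing agents*: their choice depends on which of these two equilibria is played.

Let $L\in[0,\infty]$ be the Lipschitz constant of $H$ on this interval, with $L=0$ if the interval is a point. It is the peak density of swing agents. Define

$$t_L=\min\{t\in[0,T]:L\,k(t)\le1\}, \tag{10}$$

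with $t_L=T$ if $L=\infty$. Let $\bar L$ be the Lipschitz constant of $H$ on $\mathbb R$.

**Assumption 3.** We have $\dot k\le\dot s/2$ on $[0,T]$.

This assumption does not involve $P_0$. By Lemma 1, it holds for scalar agents and whenever $A$ is symmetric and commutes with $BB^\top$, as in the binary example of [1]. It also holds for any dynamics on a short enough horizon.

**Theorem 3.** Let $l=2$. Under Assumption 2, the following statements hold.

(i) $t^*\ge t_L$. Signals with finitely many outcomes suffice for this bound.

(ii) Under Assumption 3, $t^*=t_L$.

(iii) For any dynamics, $t^*\le t$ whenever $\bar L<\infty$ and

$$\bar L\,\max_{t\le\eta\le T}\Big\{k(\eta)-\tfrac12\big(s(\eta)-s(t)\big)\Big\}<1.$$

*Proof:* See Appendix B.

Under Assumptions 2 and 3 there are thus two regimes. If $\lambda_-=\lambda_+$, every equilibrium is decided at time zero. Otherwise $F$ has slope greater than one somewhere between these fixed points, so $Lk(0)>1$ and $t^*>0$.

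The cost of indecision does not appear in (10). The equilibria that approach $t_L$ avoid it: at each moment the population is nearly sure of its outcome, and unlikely reversals keep the densest group of swing agents pivotal. Hence $t^*$ describes how late a decision is possible. Section V bounds how likely a late decision is.

The next result shows that Assumption 3 is exactly what (ii) needs in order to hold for all initial distributions satisfying Assumption 2 and all horizons up to $T$.

**Theorem 4.** Let $l=2$, and suppose that for some $t_1\in(0,T)$,

$$k(t_1)-k(0)>\tfrac12\big(s(t_1)-s(0)\big). \tag{11}$$

Then there is a $P_0$ satisfying Assumption 2 for which $F$ is a contraction, so that $t_L=0$, while $t^*\ge t_1$.

If Assumption 3 fails, then (11) holds for some horizon at most $T$ and some $t_1$. For the double integrator $\dot x_1=x_2$, $\dot x_2=u$ with $d=(1,0)^\top$, (11) holds for any given $t_1\in(0,T)$ once $r$ is small enough.

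*Proof:* See Appendix B.

### B. Gaussian Populations

Let $P_0=\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. The thresholds are then Gaussian with variance $\sigma^2=\|C(0)d\|^2_{\Sigma_0}$.

**Corollary 5.** Let $l=2$. The map $F$ has at most three fixed points. Under Assumption 3, $t^*=0$ if it has fewer than three, and otherwise

$$t^*=\min\{t:k(t)\le\sqrt{2\pi}\,\sigma\}. \tag{12}$$

Without Assumption 3, (12) still holds if $F$ has three fixed points and $\sigma$ is below a positive constant independent of $P_0$. In the case of three fixed points, $T-t^*\sim c\,\sigma^{1/(2\nu+3)}$ as $\sigma\to0$.

*Proof:* See Appendix B.

The spread condition of [1, Theorem 7] reads $k(0)\le\sqrt{2\pi}\sigma$. Formula (12) does not depend on $\mu_0$. Hence, under Assumption 3, $t^*$ jumps from zero to its full value when $\mu_0$ enters the region with three fixed points.

## V. Crystallization - General Case

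We return to any number of destinations, and set $\gamma=\min_{j<j'}\gamma_{p_j-p_{j'}}$.

**Theorem 6.** The following statements hold.

(i) There is a constant $c$, depending only on $A,B,q,r,M,T$ and the destinations, such that every equilibrium satisfies

$$v(t)\le\exp\Big(-\frac{\gamma}{2\tau^2}+\frac c\tau\Big),\qquad0\le t<T.$$

(ii) If $B$ has rank $n$, and $P_0$ has bounded support and a bounded density, then $t^*<T$.

*Proof:* See Appendix C.

We call a signal a *single announcement* if there is a stopping time $\theta\le T$ with $\mathcal F_\theta=\mathcal F_T$ such that, for each $t$, the event $\{\theta>t\}$ is null or an atom of $\mathcal F_t$. Before $\theta$, the agents know only that no announcement has been made.

**Theorem 7.** Let $l=2$. With a constant $c$ as in Theorem 6, the following statements hold.

(i) For a suitable point mass $P_0$, there is an equilibrium with a single announcement such that $v(t)\ge\exp(-\gamma/\tau^2-c/\tau)$ for all $t<T$.

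(ii) For every $P_0$, every equilibrium with a single announcement satisfies $v(t)\le\exp(-\gamma/\tau^2+c/\tau)$ for all $t<T$.

*Proof:* See Appendix C.

Hence a perfectly homogeneous population can remain undecided arbitrarily close to the deadline, but with a probability that vanishes faster than any power of the remaining time. The constant $\gamma$ depends neither on the horizon nor on $M$, and it does not change when the destinations are scaled.

## VI. Nash Equilibrium

Fix an equilibrium. Let $N\ge2$ players draw independent indices from $I$, independently of the signal, and use the corresponding strategies. Each player has the cost (2), where $\bar x$ is now the empirical mean and the expectation includes the indices. A deviating player may use any strategy that is adapted to the signal and depends on all $N$ indices.

**Theorem 8.** No player can lower its cost by more than $\epsilon_N=O(N^{-1/2})$.

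*Proof:* See Appendix C.

We do not claim that exact Nash equilibria of the finite game converge to these equilibria. For selection by exact equilibria in a different class of games, see [17].

## VII. Numerical Example

Take $n=1$, $A=0$, $B=q=r=1$, $p_1=-p_2=1$ and $P_0=\mathcal N(0,\sigma_0^2)$. Solving (4) gives

$$k(t)=\frac{4M}{1+M\tanh\tau}-\frac{4M}{1+M\tau},\qquad\sigma=\frac{2M\sigma_0}{\cosh T+M\sinh T}.$$

By symmetry, $F$ has three fixed points exactly when $k(0)>\sqrt{2\pi}\sigma$. For $M=10$ and $T=3$, Corollary 5 gives the following rounded values.

| $\sigma_0$ | $\ge5.2$ | $3$ | $1$ | $0.1$ |
|---|---|---|---|---|
| $t^*$ | $0$ | $1.63$ | $2.50$ | $2.88$ |

## VIII. Conclusion

We studied how late the agreement assumed in [1] can be reached. In the binary game, under Assumptions 2 and 3, the outcome can remain open until the coupling $k(t)$ falls to the inverse of the peak density of swing agents, and no longer. With any number of destinations, the indecision is bounded by $\exp(-c/(T-t)^2)$ near the deadline. The best constant in this exponent for general signals remains open; for two destinations it lies in $[\gamma/2,\gamma]$. An exact formula for $t^*$ with more than two destinations also remains open.

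## Appendix A

Let $V(t,x,p)=\frac12x^\top\Gamma x-x^\top Cp+\frac12p^\top Sp$. Differentiating $V$ along (1) gives, for every control and every $p\in\mathbb R^n$,

$$\int_t^T\Big\{\frac q2\|x\|^2+\frac r2\|u\|^2\Big\}\mathrm d\eta+\frac M2\|x(T)-p\|^2=V(t,x(t),p)+\frac r2\int_t^T\Big\|u+\frac1rB^\top(\Gamma x-Cp)\Big\|^2\mathrm d\eta. \tag{13}$$

### A. Proof of Lemma 1

The solutions of (4) are analytic. By (13),

$$s_d(t)=\min\Big\{\int_t^T(q\|x\|^2+r\|u\|^2)\,\mathrm d\eta+M\|x(T)-d\|^2:\ x(t)=0\Big\}. \tag{14}$$

Let $(x,u)$ be optimal in (14), and let $x^\circ$ be the optimal state for $q=0$. Testing each problem with the solution of the other gives

$$q\int_t^T\|x\|^2\mathrm d\eta\le k_d(t)\le q\int_t^T\|x^\circ\|^2\mathrm d\eta. \tag{15}$$

Hence $K\succeq0$. The optimality condition for (14) is

$$ru(\eta)=MB^\top e^{A^\top(T-\eta)}(d-x(T))-q\int_\eta^TB^\top e^{A^\top(\eta'-\eta)}x(\eta')\,\mathrm d\eta'.$$

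Since $\|x\|_\infty\le c\tau\|u\|_\infty$, it gives $\|u\|_\infty=O(\tau^\nu)$ as $\tau\to0$, and then

$$u(\eta)=\frac{M(T-\eta)^\nu}{r\,\nu!}h+O(\tau^{\nu+1}),\qquad x(\eta)=\frac{M\big(\tau^{\nu+1}-(T-\eta)^{\nu+1}\big)}{r\,(\nu+1)!}Bh+O(\tau^{\nu+2}).$$

The same expansion holds for $x^\circ$. By (15),

$$k_d(t)=\frac{2qM^2\|Bh\|^2\,\tau^{2\nu+3}}{r^2(\nu!)^2(\nu+2)(2\nu+3)}(1+O(\tau)).$$

Also $u(t)=\frac1rB^\top C(t)d$, so $\dot s_d(t)=r\|u(t)\|^2$. This proves (6), and analyticity gives $\dot k_d<0$ near $T$.

The function $\dot s_d\ge0$ is analytic and not identically zero, so $s_d$ is strictly increasing. If $k_d(t)=0$ with $t<T$, then $x\equiv0$ by (15). This gives $s_d(t)\ge M\|d\|^2=s_d(T)$, a contradiction.

Finally, if $A$ is symmetric and commutes with $BB^\top$, an orthogonal change of basis splits (4) into scalar equations. In each of them $\Gamma\ge\Gamma^\circ$, hence $0<C\le C^\circ$ and $\dot S\le\dot S^\circ$. ∎

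### B. Proof of Lemma 2

Identity (13) holds path by path, so we may take for $p$ a bounded $\mathcal F_T$-measurable vector $X$. Since $\tilde X_\eta$ is orthogonal to $\mathcal F_\eta$-measurable variables, the minimum over adapted controls of the expected left side at $t=0$ is

$$\mathbb EV(0,x(0),X)+\frac12\int_0^T\mathbb E\|\tilde X_\eta\|_{\dot S}^2\,\mathrm d\eta. \tag{16}$$

It is attained only by the feedback $u=-\frac1rB^\top(\Gamma x-CX_\eta)$.

Let $(\hat x,\hat u)$ be this optimal pair for $q=0$, $x(0)=\mu_0$ and $X=\bar Z$. Given a strategy $(u,Z)$, put $e=x-\hat x$, $f=u-\hat u$ and $D=Z-\bar Z$. Then $J(u,Z;\hat x,x^0)$ is the sum of a constant, of the expected left side of (13) for $(e,f,D)$, and of the cross term

$$\mathbb E\Big[r\int_0^T\hat u^\top f\,\mathrm d\eta+M(\hat x(T)-\bar Z)^\top(e(T)-D)\Big].$$

We evaluate the cross term by polarizing (13) with $q=0$. We have

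$$\hat u+\tfrac1rB^\top(\Gamma^\circ\hat x-C^\circ\bar Z)=-\tfrac1rB^\top C^\circ(\bar Z-\bar Z_\eta),$$

which is orthogonal to $e(\eta)$ and $f(\eta)$. Up to a constant, the cross term therefore equals

$$\mathbb E\Big[-\mu_0^\top C^\circ(0)D+\bar Z^\top S^\circ(0)D+\int_0^T(\bar Z-\bar Z_\eta)^\top\dot S^\circ D\,\mathrm d\eta\Big].$$

It does not depend on $f$. We add (16) with $X=D$ and initial state $x^0-\mu_0$, and use $K(0)\bar Z+\int_0^T\dot K(\bar Z-\bar Z_\eta)\mathrm d\eta=g(0)$. This gives

$$\min_uJ(u,Z;\hat x,x_i^0)=\mathbb E\mathcal J^i_0(Z)+\text{a term independent of }Z. \tag{17}$$

Suppose that almost every $Z^i$ minimizes $\mathbb E\mathcal J_0^i$, and use the controls that attain (17). The deviations $e^i$ solve one linear equation with data $x_i^0-\mu_0$ and $Z^i_\eta-\bar Z_\eta$. Both have zero average over $i$. So $\bar x=\hat x$, and we have an equilibrium.

Conversely, consider an equilibrium. For every control variation $f$, with response $e$ starting from zero,

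$$\mathbb E\Big[\int_0^T\big\{q(x^i-\bar x)^\top e+r(u^i)^\top f\big\}\mathrm d\eta+M(x^i(T)-Z^i)^\top e(T)\Big]=0.$$

Averaging over $i$ removes the term in $q$. What is left is the optimality condition of the strictly convex problem defining $\hat x$. So $\bar x=\hat x$, and (17) proves (i).

For (ii), we use

$$\mathbb E\|\tilde Z_\eta\|_{\dot S}^2=\mathbb E\|Z-Z^i_\eta\|^2_{\dot S}-\mathbb E\|Z_\eta-Z^i_\eta\|_{\dot S}^2$$

for $\eta<t$. Expanding the first square shows that

$$\mathbb E\mathcal J^i_0(Z)=\mathbb E\mathcal J_t^i(Z)-\frac12\int_0^t\mathbb E\|Z_\eta-Z^i_\eta\|^2_{\dot S}\,\mathrm d\eta+\text{a term independent of }Z.$$

This gives (8). Applying (8) to the choice equal to $Z$ on the $\mathcal F_t$-measurable event $\{\mathcal J_t^i(Z)<\mathcal J^i_t(Z^i)\}$, and to $Z^i$ elsewhere, shows that this event is null. ∎

## Appendix B

Fix any random share $\lambda$. Let $\mathcal C_y(\chi)$ be the expectation of (9) at $t=0$ for the threshold $y$. Optimal choices are ordered:

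$$\text{if }y<y',\ \chi\text{ minimizes }\mathcal C_y\text{ and }\chi'\text{ minimizes }\mathcal C_{y'},\text{ then }\chi'\le\chi\text{ almost surely.} \tag{18}$$

Indeed, concavity of $\pi\mapsto\pi(1-\pi)$ gives $\mathrm{Var}_\eta(\chi\vee\chi')+\mathrm{Var}_\eta(\chi\wedge\chi')\le\mathrm{Var}_\eta\chi+\mathrm{Var}_\eta\chi'$. Hence

$$\mathcal C_y(\chi\vee\chi')+\mathcal C_{y'}(\chi\wedge\chi')\le\mathcal C_y(\chi)+\mathcal C_{y'}(\chi')-(y'-y)\,\mathbb P(\chi'>\chi),$$

and the last probability must vanish.

### A. Proof of Theorem 3 (i)

We may assume $t_L>0$. Fix $\bar t\in(0,t_L)$. Since $L\min_{[0,\bar t]}k>1$, there are $\alpha<\beta$ strictly between $k(0)\lambda_-$ and $k(0)\lambda_+$, and $\delta>0$, such that

$$k(t)\big(H(\beta)-H(\alpha)\big)-(\beta-\alpha)\ge2\delta,\qquad0\le t\le\bar t. \tag{19}$$

Choose times $0=t_0<\dots<t_m\le\bar t$, with $t_m$ as close to $\bar t$ as desired. Write $\Delta s_j=s(t_{j+1})-s(t_j)>0$, and define $\Delta k_j$ likewise. We require that $\Delta s_j+|\Delta k_j|<\delta$ for $j<m$. For $j\ge1$, we also require that $H$ is not affine with slope $1/k(t_j)$ on any interval. This excludes only countably many times, since the affine pieces of $H$ have countably many slopes and $k$ is analytic and nonconstant.

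*Step 1: A sequence of reversals.* We construct numbers $Y_0,\dots,Y_m\notin[\alpha,\beta]$. Given $Y_0,\dots,Y_{j-1}$, define on $\mathbb R\setminus\{Y_0,\dots,Y_{j-1}\}$ the continuous function

$$\phi_j(y)=k(t_j)H(y)-y+\sum_{j'<j}\Big\{\tfrac12\,\mathrm{sgn}(Y_{j'}-y)\,\Delta s_{j'}-H(Y_{j'})\,\Delta k_{j'}\Big\}.$$

It vanishes on no interval, by Assumption 2 for $j=0$ and by the choice of $t_j$ otherwise.

Call $Y$ a *crossing* of $\phi_j$ if every neighborhood of $Y$ contains points $y^-<Y<y^+$ with $\phi_j(y^-)>0>\phi_j(y^+)$. Any interval with $\phi_j$ positive at its left end and negative at its right end contains a crossing in its interior. To see this, cut the interval at a point of its middle third where $\phi_j\neq0$, keep the part with the same end signs, move both ends slightly inwards, and repeat.

We maintain the following property:

$$\phi_j\text{ is positive somewhere in }(\beta,\infty)\text{ and negative somewhere in }(-\infty,\alpha). \tag{20}$$

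It holds for $j=0$ by the definition of $\lambda_\pm$. Since $\phi_j(y)\to\mp\infty$ as $y\to\pm\infty$, it gives a crossing in each of the two half-lines.

Let $j<m$. By (19), $\phi_j(\beta)-\phi_j(\alpha)\ge2\delta$. If $\phi_j(\beta)\ge\delta$, take for $Y_j$ a crossing in $(-\infty,\alpha)$. We have

$$\phi_{j+1}(y)-\phi_j(y)=\tfrac12\,\mathrm{sgn}(Y_j-y)\,\Delta s_j+\big(H(y)-H(Y_j)\big)\Delta k_j.$$

So $\phi_{j+1}$ is positive at $\beta$, hence just to its right. It is also negative at the points $y^+$ close enough to $Y_j$. Thus (20) holds for $j+1$. If $\phi_j(\beta)<\delta$, then $\phi_j(\alpha)\le-\delta$, and we argue symmetrically with a crossing in $(\beta,\infty)$.

Finally, take for $Y_m$ a crossing of $\phi_m$ on the side of $[\alpha,\beta]$ opposite to $Y_{m-1}$.

*Step 2: Brackets.* For $j=m,m-1,\dots,0$, in this order, choose $y_j^-<Y_j<y_j^+$ with

$$\kappa_j:=\min\{\phi_j(y^-_j),-\phi_j(y_j^+)\}>0.$$

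We take them so close to $Y_j$ that $[y_j^-,y_j^+]$ misses $[\alpha,\beta]$ and, for all $j'>j$,

$$y_{j'}^\pm\notin[y_j^-,y_j^+],\qquad\big(H(y_j^+)-H(y_j^-)\big)|\Delta k_j|\le\frac{\kappa_{j'}}{2m}. \tag{21}$$

*Step 3: The equilibrium.* Let $\Omega=\{0,\dots,m\}$, with $\mathbb P(\omega>j\mid\omega\ge j)=\varepsilon$ for $j<m$. For $j<m$, the signal reveals at time $t_{j+1}$ whether $\omega=j$. Posit a share $\lambda$ in the box

$$\Lambda=\prod_{j=0}^m\,[H(y_j^-),H(y^+_j)].$$

In state $j$, we have $\lambda_\eta=\lambda(j')+O(\varepsilon)$ on $[t_{j'},t_{j'+1})$ for $j'<j$, and $\lambda_\eta=\lambda(j)+O(\varepsilon)$ on $[t_j,T]$. The same holds for any choice $\chi$.

Change $\chi(j)$ from $0$ to $1$, keeping the other coordinates. This changes $\mathbb E\mathrm{Var}_\eta\chi$ by $\mathbb P(\omega=j)(1-\pi-\pi')$, where $\pi$ and $\pi'$ are the old and new values of $\chi_\eta$ in state $j$. By the left side of (9), the cost $\mathcal C_y$ therefore decreases by $\mathbb P(\omega=j)$ times

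$$k(t_j)\lambda(j)-y+\sum_{j'<j}\Big\{\big(\chi(j')-\tfrac12\big)\Delta s_{j'}-\lambda(j')\Delta k_{j'}\Big\}+O(\varepsilon). \tag{22}$$

The error is uniform in $y$, $\chi$ and $\lambda$. Fix $\varepsilon$ so that it is smaller than $\frac12\min_j\kappa_j$.

We claim that every optimal choice has $\chi(j)=1$ if $y\le y_j^-$, and $\chi(j)=0$ if $y\ge y_j^+$. Assume this for all $j'<j$, and take $y=y_j^\pm$. By (21), an optimal choice satisfies $\chi(j')-\frac12=\frac12\mathrm{sgn}(Y_{j'}-y)$ for $j'<j$. By (21) again, (22) is positive for $y=y_j^-$ and negative for $y=y_j^+$. This proves the claim at these two thresholds, and (18) extends it to the others.

By (18), for each $j$ there is at most one threshold at which optimal choices disagree in state $j$. Since $H$ is continuous, almost every agent has a unique optimal choice, and this choice stays the unique optimum under small changes of $\lambda$. By dominated convergence, the resulting share is continuous in $\lambda$. By the claim, it lies in $\Lambda$. Brouwer's theorem and Lemma 2 now give an equilibrium.

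The agents with thresholds in $[\alpha,\beta]$ have positive mass by (19). They choose differently in the states $m-1$ and $m$, which the signal does not separate before $t_m$. Hence $t^*\ge t_m$. Letting $t_m\to\bar t$ and $\bar t\to t_L$ proves (i). ∎

### B. Proof of Theorem 3 (ii) and (iii)

Fix an equilibrium. Let $Q$ be the left continuous quantile function of $H$, with $Q(1)=Q(1-)$. The *rank* $a=H(y(x_i^0))$ is uniform on $(0,1)$, and $y(x_i^0)=Q(a)$ for almost every $i$.

By (18) and Fubini's theorem, $\chi^i=1$ implies $\lambda\ge a$, and $\chi^i=0$ implies $\lambda\le a$. The law of $\lambda$ has countably many atoms. So the rank of almost every agent lies in the set $\mathcal G$ of those $a$ for which $\mathbb P(\lambda=a)=0$ and

$$\chi^a=1_{\{\lambda>a\}}$$

is the choice of an optimizing agent with threshold $Q(a)$. In particular, $\mathcal G$ is dense.

*Step 1: Two incentive inequalities.* Fix $t$. By the formula for $y^i(t)$, the variable $y^a(t)-Q(a)$ is nondecreasing in $a\in\mathcal G$. Fix $a\in\mathcal G$ and set $z=y^a(t)-Q(a)$.

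Take $a=a_1<\dots<a_m$ in $\mathcal G$, and put $\chi^{a_{m+1}}=0$. By Lemma 2 (ii), the rank $a_j$ prefers $\chi^{a_j}$ to $\chi^{a_{j+1}}$ at time $t$. By (9),

$$R_t(\chi^{a_j})-R_t(\chi^{a_{j+1}})\le\mathbb E_t\big[(\chi^{a_j}-\chi^{a_{j+1}})(k(t)\lambda-Q(a_j)-z)\big].$$

Sum over $j$ and refine along a countable dense subset of $\mathcal G$. Monotone convergence gives

$$R_t(\chi^a)\le\mathbb E_t\big[\chi^a\,(k(t)\lambda-Q(\lambda)-z)\big]. \tag{23}$$

A decreasing chain of ranks, ending with the constant choice $1$, gives in the same way

$$R_t(\chi^a)\le\mathbb E_t\big[(1-\chi^a)(Q(\lambda+)+z-k(t)\lambda)\big]. \tag{24}$$

Let $\pi=\chi_t^a$. Multiply (23) by $1-\pi$ and (24) by $\pi$, and add. The variable $z$ cancels, and

$$R_t(\chi^a)\le k(t)\,\mathrm{Cov}_t(\chi^a,\lambda)-(1-\pi)\,\mathbb E_t\big[\chi^a(Q(\lambda)-Q(a))\big]-\pi\,\mathbb E_t\big[(1-\chi^a)(Q(a)-Q(\lambda+))\big].$$

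We also have

$$\mathrm{Cov}_t(\chi^a,\lambda)=(1-\pi)\,\mathbb E_t(\lambda-a)^++\pi\,\mathbb E_t(a-\lambda)^+.$$

Suppose that the difference quotients of $Q$ are at least $\kappa$ on an open interval containing $a$. Then, on any event of $\mathcal F_t$ on which $\lambda$ lies in the closure of this interval,

$$R_t(\chi^a)\le(k(t)-\kappa)\,\mathrm{Cov}_t(\chi^a,\lambda). \tag{25}$$

*Step 2: Proof of (iii).* Use (25) on $(0,1)$ with $\kappa=1/\bar L$. Take expectations and integrate over the agents. Let $\mathcal V(\eta)=\mathbb E\mathrm{Var}_\eta\lambda$. This function is nonincreasing, vanishes at $T$, and is at most $v(\eta)$ by Jensen's inequality. We obtain

$$\frac{\mathcal V(t)}{\bar L}\le k(t)\mathcal V(t)+\int_t^T\big(\dot k-\tfrac12\dot s\big)\mathcal V\,\mathrm d\eta=\int_{(t,T]}\Big\{k(\eta)-\tfrac12\big(s(\eta)-s(t)\big)\Big\}(-\mathrm d\mathcal V(\eta)).$$

The hypothesis of (iii) forces $\mathcal V(t)=0$. Then $\lambda$ and every $\chi^a$ are $\mathcal F_t$-measurable, so $v(t)=0$.

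*Step 3: Proof of (ii).* By (i), it suffices to prove $v(t_L)=0$, and we may assume $L<\infty$.

Let $\rho=\min\{\dot s/2,\ \dot s/2-\dot k\}$. Both functions are nonnegative, analytic and positive for small $\tau>0$, so $\rho>0$ almost everywhere.

The covariance $\mathrm{Cov}_\eta(\chi^a,\lambda)$ equals $\mathrm{Var}_\eta\chi^a$ times the difference between the conditional means of $\lambda$ on $\{\lambda>a\}$ and on $\{\lambda\le a\}$. This difference lies in $[0,1]$. Hence

$$R_t(\chi^a)\ge\int_t^T\rho\,\mathbb E_t\mathrm{Var}_\eta\chi^a\,\mathrm d\eta.$$

By right continuity, it follows that

$$\chi^a=\chi_t^a\quad\text{almost surely on }\{R_t(\chi^a)\le0\}. \tag{26}$$

The definition of $\lambda_\pm$ gives $Q(a')\ge k(0)a'$ for $a'>\lambda_+$, and $Q(a'+)\le k(0)a'$ for $a'<\lambda_-$. At $t=0$ we have $z=0$. So $R_0(\chi^a)\le0$, by (23) if $a>\lambda_+$ and by (24) if $a<\lambda_-$. By (26), all these choices are $\mathcal F_0$-measurable. Hence so are the events $\{\lambda>\lambda_+\}$ and $\{\lambda<\lambda_-\}$.

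Now let $a\in\mathcal G\cap(\lambda_-,\lambda_+)$. On each of these two events, $\chi^a$ is constant. Outside them, (25) holds with $\kappa=1/L$, and gives $R_{t_L}(\chi^a)\le0$. By (26), $\chi^a$ is $\mathcal F_{t_L}$-measurable. Thus $v(t_L)=0$. ∎

### C. Proof of Theorem 4

Put $\Delta s=s(t_1)-s(0)$ and $\kappa=k(t_1)-\Delta s/2$, so that $\kappa>k(0)$. The mean threshold is a nonconstant affine function of $\mu_0$, because $C^\circ(0)d\ne0$. We can therefore take $P_0$ uniform on a box with an edge parallel to $C(0)d$, in such a way that $\zeta=y-k(0)/2$ is uniform on $[-\kappa/2,\kappa/2]$. Then $F$ has slope $k(0)/\kappa<1$.

Let a fair coin $X\in\{0,1\}$ be revealed at $t_1$, and posit $\lambda=X$. By (9), the four choices $0$, $1$, $X$ and $1-X$ cost respectively

$$0,\qquad\zeta,\qquad\frac\zeta2-\frac\kappa4,\qquad\frac\zeta2+\frac{\kappa+\Delta s}4.$$

So $X$ is optimal for every agent, and we have an equilibrium with crystallization time $t_1$.

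If Assumption 3 fails, then $\dot k>\dot s/2$ on some interval $[t',t'']\subset[0,T)$ with $t'<t''$. As (4) is autonomous, (11) holds for the horizon $T-t'$ with $t_1=t''-t'$.

For the double integrator, fix $t<T$ and let $r\downarrow0$ in (14). For $q=0$ the value tends to zero, by controllability. For $q>0$, smooth velocities vanishing at both ends are dense in $L^2$, so the value tends to

$$s_\infty(t)=\min_{x_1(t)=0}\Big\{q\int_t^T(x_1^2+\dot x_1^2)\,\mathrm d\eta+M(x_1(T)-1)^2\Big\}=\frac{Mq}{q+M\tanh\tau}.$$

Thus both $k$ and $s$ tend to the strictly increasing function $s_\infty$, and (11) holds for small $r$. ∎

### D. Proof of Corollary 5

The function $F(a)-a$ is positive at $0$ and negative at $1$. Its second derivative has a single, simple zero on $\mathbb R$, at the point corresponding to the mean threshold. So it has at most three zeros counted with multiplicity, and Assumption 2 holds.

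With fewer than three distinct zeros, the function changes sign once, and $L=0$. With three, all are simple, and $\lambda_\pm$ are the outer ones. By Rolle's theorem, the mean threshold then lies between $k(0)\lambda_-$ and $k(0)\lambda_+$. Hence $L=\bar L=1/(\sqrt{2\pi}\sigma)$, and Theorem 3 (ii) applies.

Without Assumption 3, choose $t'<T$ such that $k$ is strictly decreasing on $[t',T]$. If $\sqrt{2\pi}\sigma<\min_{[0,t']}k$, then Theorem 3 (iii) applies to every $t>t_L$. Together with (i), this gives (12). The asymptotic formula follows from (6). ∎

## Appendix C

Let $d$ run over the differences $p_j-p_{j'}$, one for each pair $j<j'$, and let $v_d$ be the corresponding term of (3). By Lemma 1, we can fix $t_0\in(0,T)$ such that, on $[t_0,T)$ and for all $d$,

$$\dot k_d\le0,\qquad\dot s_d\ge\tau^{2n}/c,\qquad\frac{\dot s_d}{2k_d}\ge\frac\gamma{\tau^3}-\frac c{\tau^2}>0. \tag{27}$$

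Define $U(t)=\sum_d\int_t^T\dot s_d\,v_d\,\mathrm d\eta$. Since $v$ is nonincreasing, for small $\tau$ we have

$$v(t)\le c\,\tau^{-2n-2}\,U(t-\tau^2). \tag{28}$$

Moreover, $(\tau+\tau^2)^{-2}=\tau^{-2}+O(\tau^{-1})$. It therefore suffices to prove the upper bounds of Theorems 6 and 7 for $U$ on $[t_0,T)$. Times away from $T$ are covered by enlarging $c$.

### A. Proof of Theorem 6

*Proof of (i).* Let $t\ge t_0$. Lemma 2 (ii) gives $\mathcal J_t^i(Z^i)\le\sum_j\pi_j^i(t)\mathcal J^i_t(p_j)$, that is,

$$\frac12\int_t^T\mathbb E_t\|\tilde Z^i_\eta\|^2_{\dot S}\,\mathrm d\eta\le\mathbb E_t\big[(\tilde Z^i_t)^\top g(t)\big].$$

The covariance matrix of $Z^i$ given $\mathcal F_\eta$ is

$$\sum_{j<j'}\pi^i_j(\eta)\pi^i_{j'}(\eta)\,(p_j-p_{j'})(p_j-p_{j'})^\top.$$

Taking expectations and averaging over $i$, we get $U(t)\le2\mathcal K(\bar Z)$, where

$$\mathcal K(X)=-\int_t^T\mathrm{tr}\big(\dot K\,\Sigma_X\big)\mathrm d\eta,\qquad\Sigma_X(\eta)=\mathbb E\big[(X_\eta-X_t)(X_\eta-X_t)^\top\big].$$

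The matrix $\Sigma_X$ is nondecreasing and vanishes at $t$, while $K\succeq0$ and $K(T)=0$. Integration by parts gives

$$\mathcal K(X)=\int_{(t,T]}\mathrm{tr}(K\,\mathrm d\Sigma_X)\ge0.$$

So the quadratic form $\mathcal K$ is convex, and Jensen's inequality yields

$$\mathcal K(\bar Z)\le\int\mathcal K(Z^i)\,\mathrm di=\sum_d\int_t^T(-\dot k_d)\big(v_d(t)-v_d(\eta)\big)\mathrm d\eta\le\sum_dk_d(t)\,v_d(t). \tag{29}$$

By (27), $-\dot U\ge(\gamma\tau^{-3}-c\tau^{-2})U$ almost everywhere. Since $U(t_0)\le c$, integration gives $U(t)\le\exp(-\gamma/(2\tau^2)+c/\tau)$.

*Proof of (ii).* Here constants may also depend on $P_0$, but not on the equilibrium or on $t$. Apply Lemma 2 (ii) to two agents $i$ and $i'$, each compared with the choice of the other, and add. With $e=w^i-w^{i'}$, this gives

$$e(t)^\top(Z_t^i-Z_t^{i'})\ge0.$$

Now $\dot e=\dot S(Z^i_t-Z^{i'}_t)$, and $\dot S\succ0$ on $[0,T]$ because $B$ has rank $n$. Hence

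$$\frac{\mathrm d}{\mathrm dt}\|e\|^2_{\dot S^{-1}}\ge-c\,\|e\|^2_{\dot S^{-1}}.$$

So, almost surely, $\|w^i(t)-w^{i'}(t)\|\ge\|x_i^0-x_{i'}^0\|/c$ for almost every pair of agents.

As $P_0$ has a bounded density, the agents with $w^i(t)$ in any ball of radius $\varrho$ have mass at most $c\varrho^n$. The vectors $w^i(t)$ lie in a fixed bounded set. By covering, the agents with $w^i(t)$ in any slab of width $\varrho$ have mass at most $c\varrho$.

Let $\delta$ be the mass of the agents with $\max_j\pi^i_j(t)<1$. It is $\mathcal F_t$-measurable. For $\eta\ge t$ we have $\|\bar Z_\eta-\bar Z_t\|\le c\delta$, and hence $\|g(t)-K(t)\bar Z_t\|\le c\tau\delta$. Consider the $\mathcal F_t$-measurable numbers

$$\tfrac12\|p_j\|^2_{S(t)}-p_j^\top\big(w^i(t)+K(t)\bar Z_t\big),\qquad j=1,\dots,l.$$

If the $j$-th is below all the others by more than $c\tau\delta$, then (7) and Lemma 2 (ii) force $\pi^i_j(t)=1$. So the undecided agents have $w^i(t)$ in one of $\binom l2$ slabs of width at most $c\tau\delta$. Thus $\delta\le c\tau\delta$, and $\delta=0$ when $\tau<1/c$. ∎

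### B. Proof of Theorem 7

For a single announcement, let $G(t)=\mathbb P(\theta>t)$ and $W(t)=\int_0^t\dot s/G\,\mathrm d\eta$.

*Proof of (i).* As in the proof of Theorem 4, we can place the point mass so that its threshold is $k(0)/2$. Let $\kappa(t)=\min_{[0,t]}k$, which equals $k(t)$ near $T$. Let $\theta$ have the continuous survival function

$$G(t)=\frac{\kappa(t)}{\kappa(0)}\exp\Big(-\int_0^t\frac{\dot s}{\kappa}\,\mathrm d\eta\Big).$$

Then $W(t)=\kappa(0)\big(\exp(\int_0^t\dot s/\kappa\,\mathrm d\eta)-1\big)$, so $GW\le k$.

At time $\theta$ an independent fair coin $X\in\{0,1\}$ is announced. Posit $\lambda=X$. Then $k(0)/2+\int_0^T\dot k\lambda_\eta\,\mathrm d\eta=-k(\theta)(X-\frac12)$. By (9), the cost of a choice $\chi$ exceeds that of $X$ by

$$\frac12\mathbb E\big[k(\theta)1_{\{\chi\ne X\}}\big]-\frac12\int_0^T\frac{\dot s}{G}\,\Big(\mathbb E\big[(\chi-\tfrac12)1_{\{\theta>\eta\}}\big]\Big)^2\mathrm d\eta. \tag{30}$$

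Let $\psi=|\mathbb E[\chi-\frac12\mid\theta]|$ and $f(\eta)=\mathbb E[\psi1_{\{\theta>\eta\}}]$. Then $\psi\le\mathbb P(\chi\ne X\mid\theta)$ and $f\le G/2$. Since $\theta$ has no atoms, $f(\eta)^2=2\mathbb E[\psi f(\theta)1_{\{\theta>\eta\}}]$. By Fubini's theorem, the integral in (30) is at most

$$\int_0^Tf^2\,\mathrm dW=2\,\mathbb E[\psi f(\theta)W(\theta)]\le\mathbb E[\psi\,k(\theta)]\le\mathbb E\big[k(\theta)1_{\{\chi\ne X\}}\big].$$

So (30) is nonnegative, and $\chi^i=X$ defines an equilibrium. Its indecision is $v=G/4$, and (6) gives the bound.

*Proof of (ii).* We may assume $v>0$ on $[0,t]$, with $t\ge t_0$; otherwise $U(t)=0$. On $\{\theta>t\}$, the variable $\chi_t^i$ is a constant $\pi$, and $\mathbb E\mathrm{Var}_t\chi^i=G(t)\pi(1-\pi)$.

Consider the two deviations that replace $\chi^i$ on this event by $1$ and by $0$. For these, the right side of (8) equals $\frac12(1-\pi)^2G(t)^2W(t)$ and $\frac12\pi^2G(t)^2W(t)$ respectively. Add the two inequalities with weights $\pi$ and $1-\pi$, average over $i$, and use (29). This gives

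$$U+GWv\le2kv \tag{31}$$

at time $t$, and likewise throughout $[t_0,t]$. Since $1/a+1/b\ge4/(a+b)$ for positive numbers, almost everywhere on this interval

$$\frac{\mathrm d}{\mathrm dt}\log\frac WU=\dot s\,\Big(\frac1{GW}+\frac vU\Big)\ge\frac{4\dot s}{GW+U/v}\ge\frac{2\dot s}k.$$

We have $W(t_0)\ge s(t_0)-s(0)>0$ and $U(t_0)\le c$. Also, (31) and $v\le G$ give $UW\le2kGW\le4k^2$. Therefore

$$U(t)^2=U(t)W(t)\,\frac{U(t)}{W(t)}\le c\exp\Big(-2\int_{t_0}^t\frac{\dot s}k\,\mathrm d\eta\Big).$$

By (27), $U(t)\le\exp(-\gamma/\tau^2+c/\tau)$. ∎

### C. Proof of Theorem 8

Fix a player with state $x$. Let $\bar x^N$ be the empirical mean, and $\bar x^-$ the mean of the other players. Then $x-\bar x^N=(1-1/N)(x-\bar x^-)$.

Given the signal, the other players' trajectories are independent with mean $\bar x$, and a deviation does not affect them. So $\mathbb E\int_0^T\|\bar x^--\bar x\|^2\mathrm dt=O(1/N)$.

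For any strategy of the player, let $J^N$ and $J$ be its costs against $\bar x^N$ and $\bar x$, averaged over the indices. Both are squared Hilbert norms, so the triangle inequality gives

$$(1-1/N)\sqrt J-cN^{-1/2}\le\sqrt{J^N}\le\sqrt J+cN^{-1/2}.$$

Conditioning on the indices shows that the prescribed strategy minimizes $J$, with a finite value independent of $N$. Apply the upper bound to this strategy and the lower bound to any deviation. The gain is $O(N^{-1/2})$. ∎
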